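# SafeMPO Revisited: Convergence to the Safe Set from a One-Step Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

SafeMPO approaches the feasible set of a constrained Reinforcement Learning problem through repeated safety improvements inside a KL trust region. Its main guarantee (Mattick et al., 2026, Theorem 4) asserts convergence to that set, at a geometric rate for the linear safety function. We give a short proof based on one observation: every step either achieves a fixed fraction of the improvement offered by a safe policy, or moves closer to that policy by the full trust-region radius. The theorem is false as literally printed, so its hypotheses need care. On finite spaces we prove all of it under the method's own standing assumptions of concavity and full support, and we weaken the latter to a necessary condition. On arbitrary spaces, the same assumptions give convergence for the linear safety function. The two remaining claims each take one more condition. Counterexamples show that none of these four hypotheses can be deleted.

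## 1 INTRODUCTION

Reinforcement Learning (RL) agents often have to respect a cost budget while maximizing reward. Given a reward critic $Q$ and a cost critic $C$, a nonparametric form of this problem is

$$\max_q\ \mathbb E_q[Q]\quad\text{s.t.}\quad \mathbb E_q[C]\le B,$$

where $q$ is a distribution over state-action pairs. A trust region around the current policy may contain no feasible point. SafeMPO (Mattick et al., 2026) therefore asks only that each policy be safer than the last, and enforces this with a logarithmic barrier.

Theorem 4 of that paper assumes bounded expected rewards, a nonempty feasible set, and a nonconstant safety function that is sequentially continuous where it is nonnegative. It claims that these improvements lead to the feasible set, geometrically fast if the safety function is linear. The published proof first removes the trust region and compares each iterate with a feasible policy. It then restores the trust region by projecting that policy onto the KL ball, but keeps using the inequality obtained for the unprojected policy.

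To see the difficulty, consider three actions: a safe one, a mildly unsafe one with a high reward, and a very unsafe one. Moving all probability to the middle action can improve both reward and safety. After that move, the KL ball is a single point and the safe action is lost. Example 4.1 makes this exact, so no proof of the literal statement exists.

We propose to leave the safe policy outside the ball and track the divergence to it. If it scores no better than the new iterate, the barrier forces a large safety improvement. If it scores better, the divergence drops by $\varepsilon$. A divergence cannot keep dropping by $\varepsilon$, so large improvements must keep occurring.

## 2 RELATED WORK

SafeMPO extends Maximum a Posteriori Policy Optimization (Abdolmaleki et al., 2018). Appendix C of Mattick et al. (2026) is the only earlier argument for its convergence that we know of. We keep its idea of comparing objective values with a feasible policy, which produces our constant $c$.

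Repeated exact minimization over balls appears in Carmon et al. (2020). Gruntkowska et al. (2025) develop it as the ball-proximal point method, including a Bregman variant. They show that each nonterminal Euclidean step lowers the squared distance to a minimizer by at least the squared radius. Richtárik & Li (2026, Theorem 2.3) state this for every comparison point that is at least as good as the new iterate. The second case of our alternative is the KL analogue. Those convergence results concern a fixed objective, whereas the SafeMPO objective changes at every step.

The calculation behind this analogue is the Pythagorean inequality of Csiszár (1975). We derive the case we need from the compensation identity (see Topsøe, 1979). Our contribution is to combine it with the barrier comparison and to determine where the conclusion fails.

Hard KL constraints have other known limitations. Lazić et al. (2021) show that noisy advantages can prevent convergence, while our counterexamples use exact values. Russo (2026) discusses how little mass a KL ball can give to a rare action, an effect that we also use.

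## 3 CONVERGENCE OF SAFEMPO

### 3.1 THE E-STEP

Let $X$ be the state-action space with a $\sigma$-finite reference measure $\mu$. Let $h=\max(C-B,0)/\beta$, with $\beta>0$, be the negative of SafeMPO's cost-log-likelihood $G$. Define

$$V(q)=\mathbb E_q[h],\qquad S=\{h=0\}.$$

All distributions have a $\mu$-density and finite $V$. We call $q$ *fully supported* if its density is positive almost everywhere, and *safe* if $V(q)=0$. Since $\mathbb E_q[C]-B\le\beta V(q)$, any bound on $V$ also bounds the constraint violation. A nonempty feasible set implies $\mu(S)>0$.

**Definition 1** (Mattick et al., 2026). *A function $K(p,q)$ is safety order preserving if it has the same sign as $V(q)-V(p)$. The linear safety function (LSF) is $K(p,q)=V(q)-V(p)$.*

Throughout, $K$ is safety order preserving, $\kappa,\varepsilon,M>0$, and $|\mathbb E_q[Q]|\le M$ for all $q$. After eliminating the slack variable and an additive constant, Eq. 9 of Mattick et al. (2026) reads

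$$q_{n+1}\in\operatorname*{argmax}_{KL(p\|q_n)\le\varepsilon}J_n(p),\qquad J_n(p)=\mathbb E_p[Q]+\kappa\log K(p,q_n),\tag{1}$$

where $\log x=-\infty$ for $x\le0$. If $J_n=-\infty$ on the whole ball, any point of the ball may be chosen. A *run* is a sequence satisfying (1), and we write $V_n=V(q_n)$.

Every run satisfies $V_{n+1}\le V_n$. Indeed, if $h$ is $q_n$-almost everywhere constant, then $V$ is constant on the ball. Otherwise, mixing $q_n$ with a little of $q_n(\cdot\mid h<V_n)$ gives a safer point of the ball, and the barrier forces $V_{n+1}<V_n$.

### 3.2 THE ONE-STEP ALTERNATIVE

Set $c=e^{-2M/\kappa}$.

**Lemma 1.** *Let $K$ be concave in its first argument, and let $KL(u\|q_n)<\infty$. Then at least one of the following holds:*

$$K(q_{n+1},q_n)\ge c\,K(u,q_n),\tag{2}$$

$$KL(u\|q_{n+1})\le KL(u\|q_n)-\varepsilon.\tag{3}$$

The proof is in Appendix B.

### 3.3 THE CONVERGENCE GUARANTEE

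In their Theorem 2 and the discussion after it, Mattick et al. (2026) require a concave $K$ and a fully supported current policy. Their Theorem 4 does not repeat these requirements. We keep the first and weaken the second to:

**(A)** *Some safe $u$ satisfies $KL(u\|q_n)<\infty$ for every $n$.*

No uniform bound is assumed. Condition (A) holds whenever the feasible set is nonempty and all iterates are fully supported (Appendix B).

**Theorem 1.** *Let $K$ be concave in its first argument, and let the run satisfy (A).*

1. *If $K$ is the LSF, then $V_n\to0$.*
2. *For general $K$, suppose that in some topology $K$ is sequentially continuous on $\{K\ge0\}$, $V$ is sequentially continuous, and every subsequence of the run has a convergent subsequence. Then $V_n\to0$.*
3. *If $K$ is the LSF and $q_{n+1}(S)\ge\theta q_n(S)$ for all $n$ and some $\theta\in(0,1]$, then*
$$V_n\le V_0\,(1-c)^{\frac{\varepsilon n+\log q_0(S)}{\varepsilon+\log(1/\theta)}}.$$
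*If $h$ is bounded away from zero outside $S$, such a $\theta$ always exists, and $V_{n+1}\le(1-c)V_n$ for all large $n$.*

On a finite space, such as the batch on which an E-step is solved, the additional conditions hold automatically.

**Corollary 1.** *Let $X$ be finite, and let $K$ be concave in its first argument and continuous on $\{K\ge0\}$. Then $V_n\to0$ if and only if $q_n(S)>0$ for every $n$. For the LSF, this convergence is geometric.*

Both results are proved in Appendix C.

**Remark 1.** *Part 3 gives the rate in its original form. If $V_0>0$, then $V_1<V_0$, so $\rho=\sup_{n\ge1}(V_n/V_0)^{1/n}<1$. Hence $K(q',q_n)=V_n-V(q')\le\rho^nK(q',q_0)$ for every feasible $q'$.*

**Remark 2.** *SafeMPO computes steps of the form $q_{n+1}\propto q_n\exp((Q-\lambda_nh)/\nu_n)$ with $\lambda_n\ge0$. If $\nu_n\ge\nu>0$, the density ratio on $S$ is at least $e^{-2M/\nu}$, so part 3 applies with this $\theta$.*

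## 4 COUNTEREXAMPLES

We now delete one hypothesis at a time. Each instance has $C=B+\beta h$ and satisfies every hypothesis printed in the original Theorem 4. This section is not used in the proof of Theorem 1.

**Example 4.1** (Support). Let $X=\{0,1,2\}$, $h(i)=i$ and $Q=(0,250,0)$. Use the LSF with SafeMPO's default values $\kappa=10$ and $\varepsilon=0.1$, and start from $q_0=(0.01,0.93,0.06)$. The point mass $\delta_1$ lies in the ball because $-\log0.93<0.1$. Since $K(p,q_0)=0.05+p(0)-p(2)$ and $\log(1+x)\le x$,

$$J_0(p)-J_0(\delta_1)\le-250\,(p(0)+p(2))+200\,(p(0)-p(2))<0\qquad(p\ne\delta_1).$$

Thus $q_1=\delta_1$. Its ball is $\{\delta_1\}$, so $V_n=1$ for all $n\ge1$, although $q_0$ is fully supported.

The next example uses a standard consequence of the data processing inequality:

$$KL(p\|q)\le\varepsilon\ \Longrightarrow\ p(E)\le\omega(q(E)),\qquad\omega(z)=\min\Big\{1,\frac{\varepsilon+\log2}{\log(1/z)}\Big\},\tag{4}$$

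with $\omega(0)=0$ and $\omega(1)=1$.

**Example 4.2** (Concavity). Keep $X$ and $h$, let $Q=0$, and write $z(q)=1-q(1)$. Set

$$K(p,q)=\min\big\{V(q)-V(p),\ z(q)/6+[z(p)-\omega(z(q))]_+\big\}.$$

This function is continuous. It is order preserving because the second entry is positive unless $p=q=\delta_1$. By (4), it is at most $z(q)/6$ on the ball around $q$. The fully supported sequence $q_n=(s_n,1-3s_n,2s_n)$ with $s_n=2^{-n}s_0$ attains this bound at every step. For small $s_0>0$ we have $KL(q_{n+1}\|q_n)\le-\log(1-3s_0)\le\varepsilon$. The sequence is therefore a run, and $V_n=1+s_n\to1$.

**Example 4.3** (Compactness). Let $X=\{0,1\}\times\mathbb R$, $h(i,y)=i$, $Q=0$, and

$$K(p,q)=\min\{V(q)-V(p),\eta(q)\},\qquad\eta(q)=a\,\mathbb E_q[e^{-y^2}],\quad a>0.$$

This function is order preserving, concave in $p$, and continuous both weakly and in total variation. Let $q_n=\mathrm{Bernoulli}(v_n)\otimes\mathcal N(n\sqrt\varepsilon,1)$, where $v_0=1/2$ and $v_{n+1}=v_n-\eta(q_n)$. The decrements $\eta(q_n)=ae^{-n^2\varepsilon/3}/\sqrt3$ are summable. For small $a$, we therefore have $v_n\ge1/4$, and each factor contributes at most $\varepsilon/2$ to $KL(q_{n+1}\|q_n)$. Every step attains the upper bound $\eta(q_n)$ on $K$. This is a fully supported run with $V_n\ge1/4$.

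**Proposition 1** (Rate). *For every $\varepsilon>0$ there is an instance with the LSF, bounded $Q$ and $h$, and $q_0(S)=1/2$, whose run is fully supported and satisfies $\limsup_nV_n^{1/n}=1$.*

Thus full support alone does not give a geometric rate on infinite spaces. The proof is in Appendix D.

## 5 DISCUSSION

The proof of Theorem 1 consists of Lemma 1 and the short deductions in Appendix C. It handles the trust region directly, without projections, iteration-dependent constants, duality, or any result of the original paper. It also avoids the original proof's unsupported step that the policies themselves converge.

Like the original theorem, ours concerns repeated exact E-steps with a fixed cost critic. Neither the theorem nor the counterexamples describe the effect of fitting a neural policy between steps. The reward critic may change at every step, since only the bound $M$ is used.

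## 6 CONCLUSIONS AND FUTURE WORK

A SafeMPO step either makes a large safety improvement or moves $\varepsilon$ closer to a safe policy. The first case must recur, which gives convergence, and counting its occurrences gives the geometric rate. A natural next question is how much M-step error this alternative can absorb.

## A LLM USAGE

The text and proofs were produced by a language model and have not been formally verified.

## B PROOFS

*Proof of Lemma 1.* Write $q=q_n$, $p=q_{n+1}$, and $p_t=(1-t)p+tu$ for $0<t<1$. Suppose (2) fails, so that $0\le K(p,q)<cK(u,q)$.

Expected rewards differ by at most $2M$, so $J_n(u)>J_n(p)$. Concavity then gives $J_n(p_t)>J_n(p)$. This includes the case $K(p,q)=0$, because $K(p_t,q)\ge tK(u,q)>0$. Since $p$ is optimal in the ball, $p_t$ lies outside it. Splitting $\mathbb E_{p_t}[\log(p_t/q)]$ into its $p$ and $u$ parts gives

$$\begin{aligned}\varepsilon<KL(p_t\|q)&=(1-t)\big[KL(p\|q)-KL(p\|p_t)\big]+t\big[KL(u\|q)-KL(u\|p_t)\big]\\&\le(1-t)\varepsilon+t\big[KL(u\|q)-KL(u\|p_t)\big].\end{aligned}$$

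All terms are finite, since $p\le p_t/(1-t)$ and $u\le p_t/t$. Rearranging gives $KL(u\|p_t)<KL(u\|q)-\varepsilon$. As $t\to0$, lower semicontinuity of $KL$ in total variation yields (3). $\square$

*Full support implies (A).* We have $q_0(S)>0$. For each $n\ge0$, choose $a_n>0$ with $q_0(\{q_n<a_nq_0\})\le2^{-n-2}q_0(S)$. Removing all these sets from $S$ leaves a set $E$ with $q_0(E)>0$. Then $u=q_0(\cdot\mid E)$ is safe, and $u/q_n\le1/(a_nq_0(E))$ for every $n$. $\square$

## C CONVERGENCE

*Proof of Theorem 1.* Take $u$ from (A). The numbers $KL(u\|q_n)$ are finite and nonnegative, so (3) cannot hold for all large $n$. Hence (2) holds infinitely often.

**Part 1.** For the LSF and any safe $u$, (2) reads $V_{n+1}\le(1-c)V_n$. Since $V_n$ is nonincreasing, $V_n\to0$.

**Part 2.** Among the indices satisfying (2), pass to a subsequence with $(q_{n+1},q_n)\to(p,q)$. Then $V(p)=V(q)=\lim V_n$. All pairs involved lie in $\{K\ge0\}$, so taking limits in (2) gives $0=K(p,q)\ge cK(u,q)$. Order preservation forces $V(q)=0$.

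**Part 3.** By (A), $q_n(S)>0$. Apply Lemma 1 to the safe distribution $u_n=q_n(\cdot\mid S)$. We have $KL(u_n\|q_n)=-\log q_n(S)$, while Jensen's inequality gives $KL(u_n\|q_{n+1})\ge-\log q_{n+1}(S)$. Every step therefore satisfies

$$V_{n+1}\le(1-c)V_n\qquad\text{or}\qquad q_{n+1}(S)\ge e^\varepsilon q_n(S).\tag{5}$$

If the first inequality holds in exactly $N$ of the first $n$ steps, then

$$V_n\le(1-c)^NV_0,\qquad1\ge q_n(S)\ge q_0(S)\,\theta^Ne^{\varepsilon(n-N)}.$$

Solving the second bound for $N$ gives the stated rate.

Finally, suppose $h\ge\gamma>0$ outside $S$. By part 1, $q_n(S)\ge1-V_n/\gamma\to1$, so $\theta=\inf_nq_n(S)>0$ works. Once $q_n(S)>e^{-\varepsilon}$, only the first case of (5) is possible. $\square$

*Proof of Corollary 1.* The KL constraint makes the supports of the iterates decrease. If they all meet $S$, they share a point of $S$, whose point mass satisfies (A). Parts 2 and 3 then apply, because the simplex is compact and $h$ takes finitely many values. If some support misses $S$, then $V_n\ge\min_{X\setminus S}h>0$ from that step on. $\square$

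## D A FULLY SUPPORTED RUN WITHOUT A GEOMETRIC RATE

This appendix only shows that the extra condition in part 3 cannot be deleted.

*Proof of Proposition 1.* Let $X=\{s\}\cup(0,1]$, $q_0=\mu=\frac12\delta_s+\frac12\mathrm{Leb}$, $Q=-\mathbf 1_{\{s\}}$ and $\kappa=1$. Let $H$ be the set of measurable $h:X\to[0,1]$ with $h(s)=0$. It is complete in the $L^1(\mu)$ metric. We find the required $h$ by Baire's theorem.

**Step 1: the form of a step.** By (4), KL balls are uniformly integrable. They are also closed and convex, hence weakly compact in $L^1(\mu)$ by the Dunford–Pettis theorem. Runs therefore exist for every $h\in H$.

Suppose $h$ is not almost everywhere constant under the current iterate $q$. By strict concavity of the logarithm, all solutions $p$ of (1) have the same improvement $x=V(q)-V(p)>0$. By first-order optimality, a point of the ball with improvement $x>0$ solves (1) exactly when it maximizes the expectation of $f=Q-h/x$ over the ball. Let $A$ be the set where $f$ equals its $q$-essential supremum.

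- If $q(A)<e^{-\varepsilon}$, the unique maximizer is the tilt $p\propto qe^{bf}$ with $b>0$ and $KL(p\|q)=\varepsilon$. Such a $b$ exists because this divergence increases continuously from $0$ to $-\log q(A)$. Optimality and uniqueness follow from $b(\mathbb E_rf-\mathbb E_pf)=KL(r\|q)-\varepsilon-KL(r\|p)$ for $r$ in the ball.
- If $q(A)\ge e^{-\varepsilon}$, the maximizers are the points of the ball carried by $A$. At equality, the only such point is $q(\cdot\mid A)$.

**Step 2: limits of runs are runs.** Let $h^j\to h$ in $H$, and let $(q^j_n)_n$ be a run for $h^j$. By (4) and induction, $(q_n^j)_j$ is uniformly integrable for each $n$. Along a diagonal subsequence, $q_n^j\to q_n$ weakly in $L^1(\mu)$ and $\mathbb E_{q_n^j}[h^j]\to\mathbb E_{q_n}[h]$ for every $n$. Joint lower semicontinuity of $KL$ preserves the ball constraints.

Consider a competitor $r=gq_n$ with $g\ge0$ bounded and $KL(r\|q_n)<\varepsilon$. For large $j$, the distribution $r^j\propto gq_n^j$ lies in the ball around $q_n^j$, and its objective value converges to that of $r$. Hence $J_n(q_{n+1})\ge J_n(r)$. By mixing with $q_n$ and truncating, such competitors are dense in the ball in total variation. Thus $(q_n)$ is a run for $h$.

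It follows that, for each $k\ge2$, the set

$$U_k=\{h\in H:\ \text{for some }m\ge k,\ \text{every run has }V_m>(1-1/k)^m\}$$

is open.

**Step 3: $U_k$ is dense.** Every element of $H$ can be approximated by an $h$ that vanishes on $\{s\}\cup Z$ and is at least some $\gamma>0$ elsewhere. Here $Z$ is an interval with $0<\mu(Z)<\min\{1/2,e^{-\varepsilon}\}$. For this $h$, Step 1 has $A=Z$.

While $q_n(Z)<e^{-\varepsilon}$, the step is a tilt. Its density ratio is largest on $Z$, and is at least $e^\varepsilon$ there because the divergence equals $\varepsilon$. There is therefore a first $N$ with $q_N(Z)\ge e^{-\varepsilon}$. The iterates $q_0,\dots,q_N$ are unique, fully supported, and have constant density on $Z$.

We may assume $q_N(Z)>e^{-\varepsilon}$. Indeed, at equality $q_{N+1}=\mu(\cdot\mid Z)$. Choose a subinterval $Z'$ of relative length strictly between $e^{-\varepsilon}$ and $1$, and raise $h$ slightly on $Z\setminus Z'$. By Step 2, the new runs have $q_n(Z')<e^{-\varepsilon}$ for $n\le N$ and $q_{N+1}(Z')>e^{-\varepsilon}$. Replace $(Z,N)$ by $(Z',N+1)$ and decrease $\gamma$ accordingly.

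Now let $h_t=h+t\mathbf 1_Z$ with $0<t<\gamma$. By Step 2, for small $t$ every run for $h_t$ has $q_N(Z)>e^{-\varepsilon}$ and $V_N>2t$. The point $q_N(\cdot\mid Z)$ lies in the ball and has improvement $x=V_N-t>t$. The function $Q-h_t/x$ is therefore maximal exactly on $Z$. By Step 1, this point solves (1), and every solution is carried by $Z$. All later iterates are then carried by $Z$, so $V_m=t$ for $m>N$. Hence $h_t\in U_k$.

**Step 4: conclusion.** For each $k\ge2$, the conditions $\mathrm{Leb}(h=0)<1/k$ and $\mathrm{Leb}(h<1/k)>0$ also define open dense subsets of $H$. By Baire's theorem, some $h$ satisfies all of them and lies in every $U_k$.

On $(0,1]$, this $h$ is positive almost everywhere and has essential infimum $0$. For every $x>0$, the function $Q-h/x$ thus has essential supremum $0$ and attains it only on a null set. By Step 1, every step is a tilt, so every iterate is fully supported. Moreover $q_0(S)=1/2$, and membership in every $U_k$ gives $\limsup_nV_n^{1/n}=1$. $\square$
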